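# Post-hoc Estimators for Learning to Defer in Cascades of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A *cascade* runs a sequence of models on an input, and decides after each one whether to answer or to pay for the next. For two models, Narasimhan et al. (2022) bounded the excess risk of *post-hoc estimators*, which learn this decision on top of trained classifiers. One of their estimators is fitted once and then serves every price of computation. We extend these guarantees to any number of models, where each decision may use what the earlier models revealed. Two natural extensions provably fail with three models. However, when all steps share a price, it suffices to train one score per exit with a single convex loss. With total compute normalised to one, a surrogate excess risk of $S$ yields, after threshold correction, an excess deferral risk of at most $\sqrt{2S}$ plus the classifiers' excess error. This holds at every price and every depth, and the constant is sharp. We also extend post-hoc rejector training to cascades, and give finite-sample rates that do not depend on the depth.

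## 1 Introduction

A prediction system need not spend the same effort on every input. In *learning to defer* (L2D), a base model may pass an input to a costly expert. In *adaptive inference*, this choice recurs along a chain of models, or along the exits of one network. The user of such a system usually wants the whole accuracy-cost tradeoff, since the price of computation may be unknown at training time.

For a single deferral, Narasimhan et al. [17] proposed two post-hoc estimators, each with an excess risk bound. *Threshold correction* serves every price after one round of training [17, Theorem 2]. *Rejector training* has excess risk controlled by that of a binary surrogate plus that of the base classifier [17, Theorem 4]. They also suggested using one deferral function per model in longer chains, without a guarantee. Later bounds cover a router that picks among several experts in a single decision [14, 15, 16], and Bayes-consistent losses are now known for cascades [12].

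The difficulty in a cascade is that running a model buys *information* as well as a prediction. The value of that information depends on the later decisions, and these change with the price. It is therefore not evident that a loss which never sees the price can be consistent.

We show that a least-squares loss with a penalty on increasing scores is consistent at all prices. To our knowledge, it is the first loss for cascades that is convex, is independent of the price, and has an excess risk bound independent of the depth. Our contributions are:

(i) we show that training the exits separately is inconsistent, and that no convex loss with finitely many outputs serves independently varying fees (§3);

(ii) we prove a sharp excess risk bound for cascades of any depth, simultaneously over prices, and deduce one for hard budgets (§4.1, Theorem 4, Corollary 5);

(iii) we extend rejector training to cascades, for every convex, non-increasing, calibrated margin loss (§4.2, Theorem 6);

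(iv) we give depth-independent finite-sample bounds, together with lower bounds (§5).

## 2 Background and Notation

### 2.1 Cascades

Let $y\in[L]$ be the label, and let $h_1,\dots,h_K$ be the predictions of $K$ models. The information available at exit $k$ is a $\sigma$-field $\mathcal F_k$, with $\mathcal F_1\subseteq\dots\subseteq\mathcal F_K$. For example, $\mathcal F_k$ may be generated by the embeddings and logits of the first $k$ models. Write
$$e_k=\mathbf 1(y\ne h_k),\qquad g_k=e_k-e_{k+1}$$
for the error at exit $k$ and the gain from one more step. That step uses *compute* $w_k\ge0$, an integrable random variable. We make no Markov assumption, and later models need not be more accurate.

An *exit rule* is a random index $\tau\in[K]$ with $\{\tau>k\}\in\mathcal F_k$ for every $k$. Its risk at *price* $\lambda\ge0$ is
$$R_\lambda(\tau)=\mathbb E[e_\tau]+\lambda C(\tau)=\mathbb E\Big[e_1+\sum_{k<\tau}(\lambda w_k-g_k)\Big],\qquad C(\tau)=\mathbb E\sum_{k<\tau}w_k. \tag{1}$$

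A set $I\subseteq[K]$ of exits holds learned classifiers, for which $h_k$ is $\mathcal F_k$-measurable. The other exits hold fixed experts. The Bayes risk $R^*_\lambda$ is the minimum of (1) over exit rules and over the classifiers at exits in $I$. Let $\eta_k(\cdot)=\mathbb P(y=\cdot\mid\mathcal F_k)$. The minimum is attained by the classifiers $\arg\max\eta_k$ and some exit rule $\sigma_\lambda$. Define
$$C_\lambda=C(\sigma_\lambda),\qquad \Delta_\lambda=\sum_{k\in I}\mathbb E\Big[\mathbf 1(\sigma_\lambda=k)\big(\max_{y'}\eta_k(y')-\eta_k(h_k)\big)\Big].$$
Conditioning on $\mathcal F_k$ shows that, with the given classifiers,
$$R_\lambda(\sigma_\lambda)=R^*_\lambda+\Delta_\lambda. \tag{2}$$
Thus $\Delta_\lambda$ charges a classifier only on inputs where the Bayes rule uses it. If $h_k=\arg\max\pi_k$ for estimates $\pi_k$ of $\eta_k$, the difference inside the expectation is at most $\|\eta_k-\pi_k\|_1$.

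A *score* is a vector $u=(u_1,\dots,u_{K-1})$ with each $u_k$ bounded and $\mathcal F_k$-measurable. It is *ordered* if $u_1\ge\dots\ge u_{K-1}$. A threshold $\theta\in\mathbb R$ turns a score into the exit rule
$$\tau_\theta(u)=\min\big(\{k<K:u_k\le\theta\}\cup\{K\}\big).$$

### 2.2 Post-hoc Estimators for a Single Deferral

The setting of [17] is $K=2$, $w_1=1$, $I=\{1\}$, with $\mathcal F_1$ generated by the input $x$. The price is their fixed cost $c_0$.

**Threshold correction.** One estimates $\eta_1$ and the expert's conditional error, and defers when the estimated gain exceeds $\lambda$. At every price, the excess risk is at most a constant times the $L_1$ errors of the two estimates [17, Theorem 2].

**Rejector training.** At one price, one fits a rejector $r$ with the loss $e_1\phi(r)+(e_2+\lambda)\phi(-r)$, for a classification-calibrated $\phi$. Suppose the deferral cost is bounded away from zero, and let $S_\phi(r)$ be the excess surrogate risk. Then [17, Theorem 4] states that
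$$R_\lambda(\tau_0(r))-R^*_\lambda\le\Psi(S_\phi(r))+\mathbb E\big[\max_{y'}\eta_1(y')-\eta_1(h_1)\big], \tag{3}$$
for an increasing $\Psi$ with $\Psi(0)=0$. The last term is at least $\Delta_\lambda$.

We seek a bound of the form (3) for every $K$, valid at all prices after one round of training.

## 3 Limitations of Direct Extensions

In this section $I=\emptyset$, and a method produces an $\mathcal F_k$-measurable output $r_k$ at each exit $k<K$. A *decoding* is an exit rule whose first decision depends on the input only through $r_1$. It may be randomised, and may be tuned to the distribution and the costs.

### 3.1 Inconsistency of Separate Training

Call a loss *separable* if it has the form $\sum_k f_k(r_k;y,h_1,\dots,h_K)$ with each $f_k$ finite and non-negative. The outputs may have any dimension, and $f_k$ may depend on the price. Examples include the losses of §2.2 applied to consecutive pairs, and a multi-expert routing loss applied at each exit.

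**Proposition 1.** *There are a three-model cascade and a price with the following property. For every separable loss and every $\varepsilon>0$, some outputs have excess surrogate risk at most $\varepsilon$, while all their decodings have excess risk at least $1/32$.*

Intuitively, the first exit needs to know whether the second model will recognise its own mistakes. The conditional law of the label and predictions does not contain this information.

### 3.2 Impossibility of Serving Independent Fees

For a router that decides once, one error estimate per model serves every vector of fees. This is false for cascades, even when the exits are trained jointly.

**Proposition 2.** *Let $K=3$, and let the two steps cost fees $c_1,c_2\in[0,1]$. Consider any finite, non-negative loss $f(r_1,r_2;y,h_1,h_2,h_3)$ that is convex in $(r_1,r_2)\in\mathbb R^m\times\mathbb R^{m'}$ and does not depend on the fees. For every $\varepsilon>0$, there are a distribution, fees, and outputs with excess surrogate risk at most $\varepsilon$, all of whose decodings have excess risk at least $1/(8(m+2)^2)$.*

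A guarantee over all prices must therefore couple the exits, and must use the fact that the fees $\lambda w_k$ move together.

## 4 Post-hoc Approaches to Cascades

### 4.1 Post-hoc Threshold Correction

Fix a maximum price $\Lambda>0$. With the conventions $u_0=\Lambda$ and $u_K=0$, we train with the loss
$$\ell_{\rm iso}(u)=\sum_{k=1}^{K-1}\Big(\frac{w_k}{2}u_k^2-g_ku_k\Big)+\sum_{k=1}^{K}(u_k-u_{k-1})_+ . \tag{4}$$
The first sum regresses each score on the gain per unit of compute. The second is the penalty of nearly-isotonic regression [25], applied across exits. The loss is convex in $u$, takes $O(K)$ time to evaluate, and does not involve $\lambda$. Write
$$S(u)=\mathbb E[\ell_{\rm iso}(u)]-\inf_{u'}\mathbb E[\ell_{\rm iso}(u')],$$
where the infimum is over all scores. We first describe the Bayes-optimal score.

**Lemma 3.** *The expected loss (4) has an ordered minimiser $u^*$, with values in $[0,\Lambda]$, such that $\tau_\lambda(u^*)$ minimises $R_\lambda$ for every $\lambda\in[0,\Lambda)$. Moreover, every score $u$ satisfies*
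$$\int_0^\Lambda\Big[R_\theta(\tau_\theta(u))-\min_\tau R_\theta(\tau)\Big]d\theta\le S(u), \tag{5}$$
*with equality when $u$ is ordered with values in $[0,\Lambda]$.*

Intuitively, $u_k^*$ is the highest price at which it pays to go beyond exit $k$. Our main result bounds the excess risk at each individual price.

**Theorem 4.** *Pick any $K\ge2$, any distribution, and any score $u$. For every $\lambda\in[0,\Lambda)$ and $0<t\le\Lambda-\lambda$, a threshold $\theta$ drawn uniformly from $[\lambda,\lambda+t]$ satisfies*
$$\mathbb E_\theta\big[R_\lambda(\tau_\theta(u))\big]-R^*_\lambda\le\frac{S(u)}t+\frac{tC_\lambda}2+\Delta_\lambda. \tag{6}$$
*Consequently,*
$$\inf_\theta R_\lambda(\tau_\theta(u))-R^*_\lambda\le\max\Big\{\sqrt{2C_\lambda S(u)},\ \frac{2S(u)}{\Lambda-\lambda}\Big\}+\Delta_\lambda. \tag{7}$$
*In particular, if $\sum_kw_k\le1$ and $\Lambda=2$, then for all $\lambda\in[0,1]$,*
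$$\inf_\theta R_\lambda(\tau_\theta(u))-R^*_\lambda\le\sqrt{2S(u)}+\Delta_\lambda. \tag{8}$$
*For every $c\in(0,1)$, there is an instance with $C_\lambda=c$ and $\Delta_\lambda=0$ in which both sides of (7) equal $\sqrt{2cS(u)}>0$. Hence the constant in (8) cannot be reduced.*

The depth is not hidden in the scale of the loss. Under the normalisation of (8), the loss lies in $[-2,4]$ on ordered scores with values in $[0,2]$, for every $K$; see (10) below.

The infimum over $\theta$ is the post-hoc correction, and is a one-dimensional search. On $m$ validation examples it involves at most $(K-1)m+1$ distinct rules. Alternatively, (6) needs no validation data.

Some correction is necessary for this loss. Take $K=3$, no information at any exit, $w_1=w_2=\frac12$, expected errors $(\frac12,\frac12,0)$, and $\Lambda=2$. For small $\varepsilon>0$, the score $(\frac12+\varepsilon,\frac12-\varepsilon)$ has $S=(\varepsilon+\varepsilon^2)/2$. At $\theta=\lambda=\frac12$ it takes the second exit, and has excess risk $\frac14$.

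The same score handles a hard constraint on expected compute, a setting raised in [17, Appendix G].

**Corollary 5.** *Let $B>0$ and $\Lambda\ge2/B$. Let $\sigma$ be any mixture of exit rules with $C(\sigma)\le B$. Over mixtures $\tau$ of the rules $\tau_\theta(u)$ with $C(\tau)\le B$,*
$$\inf_\tau\mathbb E[e_\tau]\le\mathbb E[e_\sigma]+\sqrt{2B\,S(u)}.$$

### 4.2 Post-hoc Rejector Training

By Proposition 1, summing the rejector loss of [17] over consecutive pairs is inconsistent. Requiring the rejectors to be ordered, which is a convex constraint, repairs it.

Fix $\lambda$, and pick integrable weights $a_k,b_k\ge0$ with $b_k-a_k=\lambda w_k-g_k$. The pairwise loss of [17] has $a_k=e_k$ and $b_k=e_{k+1}+\lambda w_k$. Define
$$\ell_{\rm rej}(r)=\sum_{k=1}^{K-1}\big[a_k\phi(r_k)+b_k\phi(-r_k)\big],$$
and let $S_\phi(r)$ be its excess expected value among ordered scores. Following Bartlett et al. [2], put
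$$\psi(z)=\phi(0)-\inf_{T\in\mathbb R}\Big[\tfrac{1+z}2\phi(T)+\tfrac{1-z}2\phi(-T)\Big],\qquad \psi^{-1}(s)=\sup\{z\in[0,1]:\psi(z)\le s\}.$$
For convex, classification-calibrated $\phi$, we have $\psi^{-1}(s)\to0$ as $s\to0$ [2].

**Theorem 6.** *Let $\phi:\mathbb R\to\mathbb R_+$ be convex and non-increasing, and let $Z=\mathbb E\sum_{k<\sigma_\lambda}(a_k+b_k)$. Every ordered score $r$ satisfies*
$$\inf_\theta R_\lambda(\tau_\theta(r))-R^*_\lambda\le Z\,\psi^{-1}\big(S_\phi(r)/Z\big)+\Delta_\lambda,$$
*where the first term is read as $0$ if $Z=0$.*

For the hinge loss, $\psi(z)=z$, so the first term is at most $S_\phi(r)$ at every depth. For the logistic loss, $\psi(z)\ge z^2/2$, so it is at most $\sqrt{2ZS_\phi(r)}$. One may choose weights with $\min\{a_k,b_k\}=0$. Since $\lambda C_\lambda\le1$, this makes $Z$ at most one plus the expected number of changes in correctness before the Bayes exit.

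When $K=2$, the ordering is vacuous. We then obtain (3) at a corrected threshold, with an explicit $\Psi$ and no lower bound on the deferral cost; compare Scott [22] for binary problems.

### 4.3 Discussion

**Relation to existing work.** For $K=2$, the first sum in (4) is least-squares regression on the gain, as studied by Jitkrittum et al. [9]. Soen et al. [24] give other scorers for one deferral that can be thresholded without retraining. Mao et al. [14, 15] and Montreuil et al. [16] prove consistency bounds for routing among several experts. Routing with fees proportional to one price is a special case of our setting: sort the experts by fee, and give every exit the same information. The bounds of [14, 15] also treat restricted hypothesis classes, whereas Theorems 4 and 6 measure surrogate excess against unrestricted ones.

For cascades, Trapeznikov and Saligrama [26] and Bolukbasi et al. [3] train each exit against the cost of the later ones, as in regression methods for optimal stopping [13]. Wang et al. [27] minimise a convex upper bound on the risk. These methods train for a given tradeoff. Liu et al. [12] give Bayes-consistent losses for any number of classifiers, with single-stage or cascade routing.

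**Origins of the techniques.** The score $u^*$ is a clipped running minimum of the Gittins index [6], known as the prevailing charge [28]. The link between a family of stopping problems and one convex problem over monotone processes is classical [10, 1]. Integration over thresholds underlies the representation of proper losses [21] and the level-set analysis of total variation penalties [4]. What we add is that a penalty of weight one is exact on every example, at any depth, and that this yields the excess risk bounds above. Proposition 2 adapts the subgradient argument of Ramaswamy and Agarwal [20].

## 5 Finite-Sample Results

We now take $I=\emptyset$, $\sum_kw_k\le1$, $\Lambda=2$, and prices in $[0,1]$. The learner has $n$ independent labelled examples, on which all $K$ models have been run.

### 5.1 Linear Scores

Let $u_k=\langle v,\Phi_k\rangle$, where $\|v\|\le1$ and $\Phi_k$ is an $\mathcal F_k$-measurable embedding of any dimension. Suppose that $\sum_{k=1}^K\|\Phi_k-\Phi_{k-1}\|\le P$, with $\Phi_0=\Phi_K=0$. For example, $P$ is bounded in a residual network with a bounded first embedding and updates of norm $O(1/K)$. Let $S_0$ be the least value of $S$ over this class.

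**Theorem 7.** *Let $\varepsilon=S_0+(P+P^2/4)/\sqrt n$. One pass of averaged, projected stochastic subgradient descent on (4) returns a score $\hat u$ with*
$$\mathbb E\sup_{\lambda\in[0,1]}\Big[\inf_\theta R_\lambda(\tau_\theta(\hat u))-R^*_\lambda\Big]\le\sqrt{2\varepsilon}.$$
*If $2\varepsilon\le1$, drawing $\theta$ uniformly from $[\lambda,\lambda+\sqrt{2\varepsilon}]$ gives expected excess risk at most $\sqrt{2\varepsilon}$ at each $\lambda$.*

The approximation error enters once, and the class need not be closed under a backward recursion.

### 5.2 Arbitrary Benchmark Rules

If the class is poor, $S_0$ may be large. One score can still compete with the best rule at each price from an arbitrary finite benchmark.

**Theorem 8.** *Let $\mathcal T$ be a finite set of exit rules, and let $\delta\in(0,1)$. There is a learner returning an ordered score $\hat u$, which uses one independent random seed per input, such that with probability at least $1-\delta$, for all $\lambda\in[0,1]$,*
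$$R_\lambda(\tau_\lambda(\hat u))\le\min_{\sigma\in\mathcal T}R_\lambda(\sigma)+7\sqrt{\frac{\log((n+1)|\mathcal T|/\delta)}n}.$$

Here the threshold is the price itself. The set $\mathcal T$ may consist of cascades trained on other data, at different prices, by any method. The theorem is a sequential analogue of omniprediction [7], and uses the game-based scheme of [19, 5]. Its key step is a rearrangement that respects the order in which information arrives. A related sorting step appears in the probing reduction [11].

**Proposition 9.** *Let $K=2$. For every learner, some price and distribution with $P=2$ and $S_0=0$ force expected excess risk at least $n^{-1/4}/16$. For every $d\in[n]$, some price and set $\mathcal T$ of size $2^d$ force worst-case expected excess risk at least $\sqrt{d/n}/16$ relative to $\mathcal T$.*

Thus Theorem 7 has the optimal rate in $n$. Theorem 8 is optimal up to constants at fixed confidence when $\log(n+1)\le\log|\mathcal T|\le n$. In both settings, arbitrary depth and all prices admit the same rate as one deferral at one price.

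## 6 Discussion and Future Work

Post-hoc deferral extends to cascades of any depth, provided that the exits are coupled and share a price. Several limitations remain. Theorems 4 and 6 need a corrected or randomised threshold, and retain the classifiers' error $\Delta_\lambda$. Theorem 6 requires a convex, non-increasing $\phi$, which (3) does not. The learner of Theorem 8 enumerates $\mathcal T$ and is randomised. It would be interesting to know whether the derandomisation of Noarov and Roth [18] extends to sequential decisions. Finally, we have not evaluated (4) empirically.

## References

[1] P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability*, 2004.

[2] P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.

[3] T. Bolukbasi, J. Wang, O. Dekel, and V. Saligrama. Adaptive neural networks for efficient inference. *ICML*, 2017.

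[4] A. Chambolle. Total variation minimization and a class of binary MRF models. *EMMCVPR*, 2005.

[5] I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

[6] J. Gittins. Bandit processes and dynamic allocation indices. *JRSS B*, 1979.

[7] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

[8] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[9] W. Jitkrittum, N. Gupta, A. K. Menon, H. Narasimhan, A. S. Rawat, and S. Kumar. When does confidence-based cascade deferral suffice? *NeurIPS*, 2023.

[10] I. Karatzas and S. Shreve. Connections between optimal stopping and singular stochastic control I. *SIAM J. Control and Optimization*, 1984.

[11] J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. *AISTATS*, 2005.

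[12] S. X. Liu, F. Regol, A. Valkanas, P. Rebeschini, and M. Coates. Bayes-consistent losses for adaptive inference in classification. arXiv:2610.39709, 2026.

[13] F. Longstaff and E. Schwartz. Valuing American options by simulation: a simple least-squares approach. *Review of Financial Studies*, 2001.

[14] A. Mao, C. Mohri, M. Mohri, and Y. Zhong. Two-stage learning to defer with multiple experts. *NeurIPS*, 2023.

[15] A. Mao, M. Mohri, and Y. Zhong. Mastering multiple-expert routing: realizable H-consistency and strong guarantees for learning to defer. arXiv:2506.20650, 2025.

[16] Y. Montreuil, A. Carlier, L. X. Ng, and W. T. Ooi. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.

[17] H. Narasimhan, W. Jitkrittum, A. K. Menon, A. S. Rawat, and S. Kumar. Post-hoc estimators for learning to defer to an expert. *NeurIPS*, 2022.

[18] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

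[19] P. Okoroafor, R. Kleinberg, and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

[20] H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[21] M. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.

[22] C. Scott. Surrogate losses and regret bounds for cost-sensitive classification with example-dependent costs. *ICML*, 2011.

[23] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[24] A. Soen, R. Thobaben, J. Jaldén, and R. Nock. Density-ratio losses for post-hoc learning to defer. arXiv:2605.19557, 2026.

[25] R. J. Tibshirani, H. Hoefling, and R. Tibshirani. Nearly-isotonic regression. *Technometrics*, 2011.

[26] K. Trapeznikov and V. Saligrama. Supervised sequential classification under budget constraints. *AISTATS*, 2013.

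[27] J. Wang, K. Trapeznikov, and V. Saligrama. An LP for sequential learning under budgets. *AISTATS*, 2014.

[28] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.

## A Proofs

### A.1 Proof of Proposition 1

Let $x,s\in\{0,1\}$ and $y,y'\in\{1,2\}$ be independent and uniform. Set $h_1=1$ and $h_3=y$. Set $h_2=y$ if $s=1$, and $h_2=y'$ otherwise. The first exit sees $x$, the second sees $(x,h_2,xs)$, and the third sees everything. Take $\lambda=1$, $w_1=5/16$ and $w_2=1/4$.

If $x=0$, both choices at the second exit cost $1/4$ in conditional expectation. If $x=1$, the second exit sees $s$, and the better choice costs $0$ or $1/4$ with equal probability. Deferring at the first exit and then acting optimally therefore costs $9/16$ when $x=0$, and $7/16$ when $x=1$. Exiting costs $8/16$. A rule that defers with the same probability at both inputs has excess risk at least $\frac12\cdot\frac1{16}$.

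The vector $(y,h_1,h_2,h_3)$ is independent of $x$. So the expected first term of a separable loss can be minimised to within $\varepsilon/2$ by a constant $r_1$. Minimise the second term to within $\varepsilon/2$ as well. Every decoding then defers with the same probability at both inputs. ∎

### A.2 Proof of Proposition 2

Let $N=m+2$, $h_1=h_2=1$ and $h_3=2$. The second exit sees an index $i\in[N]$. Given $i$, the label is $2$ with probability $i/N$, and $3$ otherwise. The function
$$L_i(r)=\inf_{r_2}\mathbb E[f(r,r_2;y,1,1,2)\mid i]$$
is finite, non-negative and convex on $\mathbb R^m$. Let $r$ minimise $\sum_iL_i$ to within $\varepsilon/2$. The sum rule for approximate subdifferentials of finite convex functions [8, Chapter XI] gives vectors $s_i\in\mathbb R^m$ with $\sum_is_i=0$ and
$$L_i(r')\ge L_i(r)+\langle s_i,r'-r\rangle-\varepsilon/2\qquad\text{for all }r'.$$

As $N>m+1$, there is $z\in\mathbb R^N$ with $\sum_iz_i=0$, $\sum_iz_is_i=0$ and $\|z\|_\infty=1$. The probability vectors $p^\pm_i=(1\pm z_i)/N$ satisfy $\sum_ip_i^\pm s_i=0$. Hence $r$ minimises both functions $\sum_ip_i^\pm L_i$ to within $\varepsilon/2$.

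Let the first exit see a uniform $x\in\{+,-\}$, and draw $i$ from $p^x$. Use $r_1=r$ at both inputs, and choose $r_2$ to attain $L_i(r)$ within $\varepsilon/2$. The excess surrogate risk is at most $\varepsilon$.

Deferring at the first exit and then acting optimally gains $G^x(c_2)-c_1$, where $G^x(c)=\sum_ip_i^x(i/N-c)_+$. Let $H=G^+-G^-$. Then
$$H\big(\tfrac{i-1}N\big)-2H\big(\tfrac iN\big)+H\big(\tfrac{i+1}N\big)=\frac{2z_i}{N^2},$$
and $H$ vanishes on $[1,\infty)$. So $|H(c_2)|\ge1/(2N^2)$ for some $c_2\in[0,1]$. Set $c_1=(G^+(c_2)+G^-(c_2))/2$. The two inputs now have opposite optimal decisions, each by a margin of at least $1/(4N^2)$. A decoding treats them alike, and loses at least $1/(8N^2)$. ∎

### A.3 Proof of Lemma 3

We use the following lemma here and for Theorem 6.

**Lemma 10.** *Let $f_1,\dots,f_{K-1}$ be random convex functions on $\mathbb R$, with right derivatives $D_k$. Suppose $f_k(\theta)$ and $D_k(\theta)$ are integrable for each $\theta$, and put $J_\theta(\tau)=\mathbb E\sum_{k<\tau}D_k(\theta)$. Fix $\theta_0<\theta_1$. There is an ordered score $u^*$ with values in $[\theta_0,\theta_1]$ such that $\tau_\theta(u^*)$ minimises $J_\theta$ for all $\theta\in[\theta_0,\theta_1)$. Every ordered score $u$ with values in $[\theta_0,\theta_1]$ satisfies*
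$$\mathbb E\sum_k\big[f_k(u_k)-f_k(u_k^*)\big]=\int_{\theta_0}^{\theta_1}\Big[J_\theta(\tau_\theta(u))-\min_\tau J_\theta(\tau)\Big]d\theta. \tag{9}$$

*Proof.* For rational $q\in[\theta_0,\theta_1]$, set $U_K(q)=0$ and
$$Q_k(q)=\mathbb E[D_k(q)+U_{k+1}(q)\mid\mathcal F_k],\qquad U_k(q)=\min\{0,Q_k(q)\}.$$
Let $\nu_q$ be the first $k<K$ with $Q_k(q)\ge0$, or $K$ if there is none. For any exit rule $\tau$, backward induction on $k$ gives
$$\mathbb E\sum_{k\le j<\tau}D_j(q)\ \ge\ \mathbb E[\mathbf 1(\tau>k)Q_k(q)]\ \ge\ \mathbb E[\mathbf 1(\tau\ge k)U_k(q)],$$
with equalities when $\tau=\nu_q$. Thus $\nu_q$ minimises $J_q$.

Each $D_k$ is non-decreasing. By backward induction, outside one null set, every $Q_k(q)$ is non-decreasing in $q$. Hence $\nu_q$ is non-increasing in $q$. Define
$$u_k^*=\sup\big(\{q\in\mathbb Q\cap[\theta_0,\theta_1]:\nu_q>k\}\cup\{\theta_0\}\big).$$
This is an ordered score. Fix $\theta\in[\theta_0,\theta_1)$ and take rationals $q\downarrow\theta$ with $q>\theta$. Then $\mathbf 1(\nu_q>k)\uparrow\mathbf 1(u_k^*>\theta)$ almost surely, and $D_k(q)\to D_k(\theta)$ by right-continuity. The variables $D_k(q)$ are dominated by $|D_k(\theta_0)|+|D_k(\theta_1)|$. Passing to the limit in $J_q(\nu_q)\le J_q(\tau)$ shows that $\tau_\theta(u^*)$ minimises $J_\theta$.

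For ordered $u$, we have $u_k>\theta$ exactly when $k<\tau_\theta(u)$. Therefore
$$\sum_k[f_k(u_k)-f_k(\theta_0)]=\int_{\theta_0}^{\theta_1}\sum_{k<\tau_\theta(u)}D_k(\theta)\,d\theta.$$
Take expectations using Fubini's theorem, and subtract the same identity for $u^*$. ∎

*Proof of Lemma 3.* We claim that on every example, and for every $u\in\mathbb R^{K-1}$,
$$\ell_{\rm iso}(u)\ge\int_0^\Lambda\sum_{k<\tau_\theta(u)}(\theta w_k-g_k)\,d\theta. \tag{10}$$
If $u$ is ordered with values in $[0,\Lambda]$, the penalty vanishes and direct integration gives equality.

In general, put $\chi_k=\mathbf 1(u_k>\theta)$ for $0\le k\le K$. Let $N(\theta)$ count the $k\in[K]$ with $\chi_{k-1}=0$ and $\chi_k=1$. Then
$$u_k=\int_0^\infty\chi_k\,d\theta-\int_{-\infty}^0(1-\chi_k)\,d\theta,\qquad \frac{u_k^2}2\ge\int_0^\infty\theta\chi_k\,d\theta,$$
and the penalty equals $\int_{\mathbb R}N(\theta)\,d\theta$. Hence
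$$\ell_{\rm iso}(u)\ge\int_0^\infty\Big[N(\theta)+\sum_{k=1}^{K-1}\chi_k(\theta w_k-g_k)\Big]d\theta+\int_{-\infty}^0\Big[N(\theta)+\sum_{k=1}^{K-1}(1-\chi_k)g_k\Big]d\theta.$$
Any sum of consecutive $g_k$ telescopes, and so lies in $[-1,1]$. Consider the maximal runs in $\chi_1,\dots,\chi_{K-1}$.

- If $\theta<0$, then $\chi_K=1$. Each run of zeros contributes at least $-1$ to the sum, and is followed by a one, which adds $1$ to $N(\theta)$. The integrand is non-negative.
- If $\theta\ge\Lambda$, then $\chi_0=0$. Each run of ones contributes at least $-1$, and is preceded by a zero, which adds $1$ to $N(\theta)$. The integrand is non-negative.
- If $0\le\theta<\Lambda$, the preceding argument applies to every run of ones except one starting at $k=1$. That run, possibly empty, is $\{k<\tau_\theta(u)\}$.

This proves (10). By (1), it follows that
$$\mathbb E[\ell_{\rm iso}(u)]\ge\int_0^\Lambda\big[R_\theta(\tau_\theta(u))-\mathbb Ee_1\big]d\theta,$$
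with equality for ordered scores in $[0,\Lambda]$. Apply Lemma 10 on $[0,\Lambda]$ to $f_k(\theta)=w_k\theta^2/2-g_k\theta$, for which $J_\theta=R_\theta-\mathbb Ee_1$. The resulting $u^*$ attains equality above, and minimises the integrand at every $\theta<\Lambda$. It therefore minimises the expected loss, and subtraction gives (5). ∎

### A.4 Proof of Theorem 4

Write $S=S(u)$ and $\tau_\theta=\tau_\theta(u)$, and let $\rho(\theta)\ge0$ be the integrand in (5). For any mixture $\sigma$ of exit rules and any $\theta\ge\lambda$,
$$R_\lambda(\tau_\theta)\le R_\theta(\tau_\theta)\le\rho(\theta)+R_\theta(\sigma)=\rho(\theta)+R_\lambda(\sigma)+(\theta-\lambda)C(\sigma).$$
Averaging over $[\lambda,\lambda+t]$ and using (5) gives
$$\mathbb E_\theta R_\lambda(\tau_\theta)\le R_\lambda(\sigma)+S/t+tC(\sigma)/2.$$
If $S=0$, let $t\to0$. Otherwise take $t=\sqrt{2S/C(\sigma)}$ when this is at most $\Lambda-\lambda$. When it is not, take $t=\Lambda-\lambda$, for which $tC(\sigma)/2\le S/t$. In all cases,
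$$\inf_\theta R_\lambda(\tau_\theta)\le R_\lambda(\sigma)+\max\Big\{\sqrt{2C(\sigma)S},\ \frac{2S}{\Lambda-\lambda}\Big\}. \tag{11}$$
Choosing $\sigma=\sigma_\lambda$ and applying (2) proves (6) and (7).

For (8), the maximum in (7) is at most $\sqrt{2S}$ when $2S\le1$. When $2S>1$, a large threshold always takes the first exit and has risk at most $1$, so the bound again holds.

For sharpness, take $K=2$, $w_1=1$, $I=\emptyset$ and $\lambda=0$. Use two inputs, with probabilities $c$ and $1-c$ and conditional mean gains $\gamma$ and $-1$, where $0<\gamma\le\min\{1,\Lambda,(1-c)/c\}$. The Bayes rule defers on the first input only, so $C_0=c$. The optimal score takes the values $\gamma$ and $0$, so the score $u\equiv0$ has $S=c\gamma^2/2$. Any threshold on $u$ defers on both inputs or on neither, and the latter is at least as good. Its excess risk is $c\gamma=\sqrt{2cS}\ge2S/\Lambda$. ∎

### A.5 Proof of Corollary 5

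We may assume $2BS(u)\le1$, since errors lie in $[0,1]$. Mixtures of thresholds give a convex set of (compute, error) pairs. This set contains a pair with compute $0<B$, so Slater's condition holds. By Lagrangian duality, the constrained infimum equals
$$\sup_{\lambda\ge0}\Big[\inf_\theta R_\lambda(\tau_\theta(u))-\lambda B\Big].$$
For $\lambda>1/B$ the bracket is negative. For $\lambda\le1/B$ we have $\Lambda-\lambda\ge1/B$, so (11) bounds it by $\mathbb E[e_\sigma]+\max\{\sqrt{2BS(u)},2BS(u)\}$. The first term in the maximum is the larger. ∎

### A.6 Proof of Theorem 6

Let $\xi=\inf_\theta R_\lambda(\tau_\theta(r))-R_\lambda(\sigma_\lambda)$. By (2), it suffices to bound $\xi$, and we may assume $\xi>0$. A large threshold always takes the first exit, so
$$\xi\le\mathbb E\sum_{k<\sigma_\lambda}(a_k-b_k)\le Z.$$

Put $\alpha(\theta)=\frac12[\phi(-\theta)-\phi(\theta)]$ and $\beta(\theta)=\frac12[\phi(-\theta)+\phi(\theta)]$. The $k$th term of the loss is the convex function
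$$f_k=(b_k-a_k)\alpha+(a_k+b_k)\beta.$$
The function $\alpha$ is non-decreasing, and $\beta$ is convex and even. Their right derivatives $\alpha',\beta'$ are therefore non-negative on $[0,\infty)$. In the notation of Lemma 10,
$$J_\theta(\tau)=\alpha'(\theta)\big(R_\lambda(\tau)-\mathbb Ee_1\big)+\beta'(\theta)\,\mathbb E\sum_{k<\tau}(a_k+b_k).$$
Hence $J_\theta(\tau_\theta(r))-J_\theta(\sigma_\lambda)\ge\alpha'(\theta)\xi-\beta'(\theta)Z$ for $\theta\ge0$.

Fix $T\ge0$, and apply (9) on an interval containing $[0,T]$ and the range of $r$. The left side of (9) is at most $S_\phi(r)$, and its integrand is non-negative. With $z=\xi/Z$, we obtain
$$S_\phi(r)\ge\int_0^T(\alpha'\xi-\beta'Z)\,d\theta=Z\Big[\phi(0)-\tfrac{1+z}2\phi(T)-\tfrac{1-z}2\phi(-T)\Big].$$
As $z\ge0$ and $\phi$ is non-increasing, the infimum defining $\psi(z)$ may be restricted to $T\ge0$. Optimising over $T$ gives $S_\phi(r)\ge Z\psi(\xi/Z)$. ∎

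### A.7 Proof of Theorem 7

The embedding path starts and ends at $0$, so $\|\Phi_k\|\le P/2$ and $|u_k|\le P/2$. Summation by parts shows that every subgradient of (4) in $v$ has the form
$$\sum_{k=1}^{K-1}w_ku_k\Phi_k+\sum_{k=1}^K(s_k-e_k)(\Phi_k-\Phi_{k-1}),\qquad s_k\in[0,1].$$
Its norm is at most $G=P^2/4+P$.

For convex losses on the unit ball with subgradients bounded by $G$, averaged projected stochastic subgradient descent from $0$, with step $1/(G\sqrt n)$, has expected suboptimality at most $G/\sqrt n$ [23, Chapter 14]. Thus $\mathbb ES(\hat u)\le\varepsilon$. The first claim follows from (8) and Jensen's inequality. The second follows from (6) with $t=\sqrt{2\varepsilon}$. ∎

### A.8 Proof of Theorem 8

Let $\lambda_i=i/n$ for $0\le i\le n$. Consider the $M=(n+1)|\mathcal T|$ pairs $(i,\sigma)$.

**A score for one weighting.** Let $q$ be a positive probability vector on the pairs. Write $q_i$ for the marginal of $i$, and $F_i=\sum_{j<i}q_j$. On a given example, let $m_k$ be the $q$-mass of the pairs with $\sigma>k$. This is $\mathcal F_k$-measurable and non-increasing in $k$. For a seed $\omega$ uniform on $(0,1)$, define the ordered score
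$$u_k^q=\frac1n\,\#\{i:F_i+\omega q_i<m_k\}.$$
For $i=\lfloor n\lambda\rfloor$, we have $u^q_k>\lambda$ exactly when $F_i+\omega q_i<m_k$. Let $p_{ik}$ be the probability of this event over $\omega$. Then $q_ip_{ik}$ is the length of $[F_i,F_i+q_i]\cap[0,m_k]$.

Let $\mu_{ik}=\sum_{\sigma:\sigma>k}q(i,\sigma)$. Both $(q_ip_{ik})_i$ and $(\mu_{ik})_i$ distribute mass $m_k$ over the prices, subject to the capacities $q_i$. The first fills the lowest prices first. Therefore
$$\sum_iq_ip_{ik}=\sum_i\mu_{ik},\qquad \sum_i\lambda_iq_ip_{ik}\le\sum_i\lambda_i\mu_{ik}. \tag{12}$$
At price $\lambda_i$, the seed-averaged cost of our rule on this example exceeds that of $\sigma$ by
$$z(i,\sigma)=\sum_{k=1}^{K-1}\big(p_{ik}-\mathbf 1(\sigma>k)\big)(\lambda_iw_k-g_k).$$
Both costs lie in $[0,2]$, so $z\in[-2,2]$. By (12) and $w_k\ge0$, we have $\sum_{i,\sigma}q(i,\sigma)z(i,\sigma)\le0$ on every example.

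**Updating the weights.** Let $\kappa=\sqrt{\log M/(2n)}$. On example $s$, use $q^{(s)}\propto\exp(\kappa\sum_{s'<s}z_{s'})$, and let $z_s$ be the resulting vector. By Hoeffding's lemma, the total unnormalised weight grows by a factor of at most $e^{2\kappa^2}$ per round. Hence every pair satisfies
$$\sum_sz_s(i,\sigma)\le\frac{\log M}\kappa+2\kappa n=\sqrt{8n\log M}.$$

Given the earlier examples, $z_s(i,\sigma)$ has mean $R_{\lambda_i}(\tau_{\lambda_i}(u^{q^{(s)}}))-R_{\lambda_i}(\sigma)$. Apply the Azuma–Hoeffding inequality and a union bound. With probability at least $1-\delta$, for every pair, the sum of these means exceeds $\sum_sz_s(i,\sigma)$ by at most $\sqrt{8n\log(M/\delta)}$.

Let $\hat u=u^{q^{(s)}}$, where $s$ is uniform on $[n]$ and forms part of the seed. At each grid price, its excess risk over $\mathcal T$ is at most $2\sqrt{8\log(M/\delta)/n}$. Moving from $\lambda_{\lfloor n\lambda\rfloor}$ to $\lambda$ leaves the rule unchanged, raises its risk by at most $1/n$, and lowers no benchmark's risk. Since $M\ge2$, the total is at most $7\sqrt{\log(M/\delta)/n}$. ∎

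### A.9 Proof of Proposition 9

Let $x$ be uniform on $[d]$, with $h_1=1$, $h_2=2$ and $w_1=1$. Put $\gamma=\frac14\sqrt{d/n}$ and $\lambda=\gamma$. Draw $b$ uniformly from $\{0,1\}^d$, and set $\mathbb P(y=2\mid x)=\frac12+\gamma b_x=1-\mathbb P(y=1\mid x)$. The conditional mean gain is $2\gamma b_x$. The Bayes rule therefore defers exactly when $b_x=1$, and a wrong decision at one input adds $\gamma/d$ to the risk.

The KL divergence between the sample laws with $b_x=1$ and $b_x=0$, other bits fixed, is at most $4n\gamma^2/d=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. So any learner decides wrongly at each input with probability at least $1/4$. For some $b$, its expected excess risk is at least $\gamma/4=\sqrt{d/n}/16$.

Taking $\mathcal T$ to be all $2^d$ rules proves the second claim. For the first, take $d=\lceil\sqrt n\rceil$, and let $\Phi_1$ be the $x$th standard basis vector, so that $P=2$. The Bayes-optimal score is $\langle2\gamma b,\Phi_1\rangle$, and $\|2\gamma b\|\le d/(2\sqrt n)\le1$. Hence $S_0=0$. ∎
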